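# Symmetric ADMM below the Threshold (3+α)/4: Indefinite Proximal Regularization under Smoothness and Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The linearized symmetric ADMM with relaxation factor $\alpha\in(-1,1)$ converges when its proximal factor exceeds $(3+\alpha)/4$, and this threshold cannot be lowered on the class of all convex problems. We study how far it drops when the first block is smooth. Let $\gamma\ge0$ be the penalty parameter times the strong convexity modulus of the dual function of that block. Assuming a saddle point and solvable subproblems, we prove that the exact threshold is
$$\frac{3+\alpha-2\alpha\gamma}{4+2(1-\alpha)\gamma}$$
for all $\gamma$ if $\alpha\le0$, and for $\gamma$ up to an explicit number $\gamma_1>1$ if $\alpha>0$. In this range our criterion also accounts exactly for strong convexity of the second block. For $\alpha>0$ and a merely convex second block, the exact threshold is $\alpha/(1+\alpha)$ when $\gamma\ge1/\alpha$, and we locate it to within $1/18$ when $\gamma_1<\gamma<1/\alpha$. Under our convergence condition the ergodic rate is $\mathcal O(1/t)$. If $\gamma>0$, the reduced objective at the last iterate converges at the rate $o(1/t)$. For LASSO with unit penalty, the threshold is $1/2$ for every $\alpha$.

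**Key words:** Convex programming, symmetric ADMM, indefinite proximal term, sharp threshold, iteration complexity

## 1 Introduction

We study the separable convex problem
$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1.1}$$
with closed convex sets $\mathcal X\subseteq\mathbb R^{n_1}$, $\mathcal Y\subseteq\mathbb R^{n_2}$, closed proper convex functions $\theta_1,\theta_2$, and $b\in\mathbb R^m$. Its Lagrangian and augmented Lagrangian, with penalty $\beta>0$, are
$$\mathcal L(x,y,\lambda)=\theta_1(x)+\theta_2(y)-\langle\lambda,Ax+By-b\rangle,\qquad \mathcal L_\beta=\mathcal L+\tfrac\beta2\|Ax+By-b\|^2 .$$
For $\alpha\in(-1,1)$, Gao and Ma [2] proposed the scheme
$$\text{(PID-SADMM)}\quad\begin{cases}
x^{k+1}\in\arg\min\{\mathcal L_\beta(x,y^k,\lambda^k)\mid x\in\mathcal X\},\\
\lambda^{k+\frac12}=\lambda^k-\alpha\beta(Ax^{k+1}+By^k-b),\\
y^{k+1}=\arg\min\{\mathcal L_\beta(x^{k+1},y,\lambda^{k+\frac12})+\frac12\|y-y^k\|_{D_0}^2\mid y\in\mathcal Y\},\\
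\lambda^{k+1}=\lambda^{k+\frac12}-\beta(Ax^{k+1}+By^{k+1}-b).
\end{cases}\tag{1.2}$$
We write $D_0=T-\beta B^TB$ and allow any $T\succ0$. The choice in [2] is $T=\tau rI$ with $r>\beta\|B^TB\|$, which turns the $y$-subproblem into a proximal step of length $1/(\tau r)$. A smaller $\tau$ gives a longer step and may make $D_0$ indefinite.

The main theorem of [2] gives convergence for $\frac{\alpha^2-\alpha+4}{\alpha^2-2\alpha+5}\le\tau<1$, together with an ergodic $\mathcal O(1/t)$ rate. He, Ma and Yuan [4] later found the optimal bound $3/4$ for $\alpha=0$. Jiang, Wu and Cai [5] found the optimal bound $(3+\alpha)/4$ for general $\alpha$.

These bounds are optimal over all convex problems, so a smaller $\tau$ has to draw on the curvature of the objective. We describe the curvature by a number $\gamma\ge0$ and a matrix $\Sigma\succeq0$. With $\Phi(p)=\sup_{x\in\mathcal X}\{\langle p,Ax-b\rangle-\theta_1(x)\}$, we require that
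$$\Phi-\frac{\gamma}{2\beta}\|\cdot\|^2\ \text{ is convex},\qquad \theta_2-\frac12\|\cdot\|_\Sigma^2\ \text{ is convex on }\mathcal Y.\tag{1.3}$$
Every problem satisfies (1.3) with $\gamma=0$ and $\Sigma=0$. If $\mathcal X=\mathbb R^{n_1}$ and $\nabla\theta_1$ is $L$-Lipschitz, one may take $\gamma=\beta\lambda_{\min}(AA^T)/L$. Both test problems of [2] have curvature: $\gamma=\beta$ for LASSO, and $\Sigma=I$ for total variation denoising.

Sufficient conditions involving $\Sigma$ appear in [3, 7]. For $\alpha=0$, the scheme is equivalent to a primal-dual hybrid gradient method. In that case Ma, Cai, Jiang and Han [9] proved that $T+\frac12\Sigma\succ\frac34\beta B^TB$ is sufficient, and tight when $\gamma=0$. An earlier condition of Jiang et al., recorded in [9, Sect. 1], reads $T+\frac12\Sigma\succ\frac{2}{2+\gamma}\beta B^TB$ in our notation. These results leave open how the exact threshold depends on $\gamma$, and how it interacts with $\alpha$.

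To state our answer, put
$$\tau_*(\alpha,\gamma)=\frac{3+\alpha-2\alpha\gamma}{4+2(1-\alpha)\gamma},\qquad
\gamma_1=\begin{cases}+\infty,&\alpha\le0,\\[2pt] \dfrac{2-\alpha+\alpha^2}{\alpha(3-\alpha)},&\alpha>0.\end{cases}$$
For $\alpha>0$ we have $1<\gamma_1<1/\alpha$. We prove that (1.2) converges whenever
$$T+\tfrac12\Sigma\succ\hat\tau\,\beta B^TB,\qquad
\hat\tau=\begin{cases}\tau_*(\alpha,\gamma),&\gamma\le\gamma_1,\\ \tau_*(\alpha,\gamma_1),&\alpha>0,\ \gamma_1<\gamma<1/\alpha,\\ \alpha/(1+\alpha),&\alpha>0,\ \gamma\ge1/\alpha.\end{cases}\tag{1.4}$$
Besides (1.3), we assume only a saddle point and solvable subproblems. No rank condition on $B$ is used.

For $\gamma=0$ and $\Sigma=0$, condition (1.4) is the result of [5]. For every $\gamma>0$ and every $\alpha$, the number $\hat\tau$ is strictly below $(3+\alpha)/4$. At $\gamma=1$ it equals $1/2$. At $\alpha=0$ it equals $\frac34\cdot\frac2{2+\gamma}$, the product of the two constants quoted above.

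Condition (1.4) is also necessary in its first branch, for every $\Sigma$, and in its third branch when $\Sigma=0$. We do not determine the exact threshold in the middle branch. There, for $\Sigma=0$, our upper and lower bounds differ by at most $1/18$.

The analysis of [2] measures distances with a matrix $H$ that may be indefinite under (1.4). We therefore supplement the distance estimate by a descent estimate for an objective-like function, evaluated at an exponential average of the iterates. The average is used only in the proofs. Averaging of this kind is the idea behind Zames–Falb multipliers [11], which were brought to optimization in [6]. Objective-like merit functions are familiar for Douglas–Rachford splitting with a smooth term [10].

Sect. 2 fixes the assumptions and notation, and Sect. 3 rewrites the iteration. Sect. 4 proves convergence, and Sect. 5 proves the rates. Sect. 6 establishes necessity and returns to the two models of [2]. Sect. 7 concludes.

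## 2 Preliminaries

### 2.1 Saddle point reformulation of (1.1)

Let $f$ and $g$ be $\theta_1$ and $\theta_2$ plus the indicator functions of $\mathcal X$ and $\mathcal Y$. A saddle point of $\mathcal L$ is a triple satisfying
$$A^T\lambda^*\in\partial f(x^*),\qquad B^T\lambda^*\in\partial g(y^*),\qquad Ax^*+By^*=b.$$
We write $u=(x,y)$ and $v=(y,\lambda)$. The set of the $v$-parts of saddle points is $\mathcal V^*$, and the optimal value is $\theta^*$.

**Assumption A.** A saddle point exists, the $x$-subproblem in (1.2) has a solution for every $(y,\lambda)$, and (1.3) holds.

Throughout, $\alpha\in(-1,1)$, $\beta>0$ and $T\succ0$. Assumption A and (1.4) are in force until the end of Sect. 5. For any symmetric matrix $P$, possibly indefinite, $\|z\|_P^2$ means $z^TPz$.

### 2.2 Notation and reductions

In the proofs we make three reductions.

*Scaling.* Multiplying $(A,B,b)$ by $\sqrt\beta$ and dividing $\lambda$ by $\sqrt\beta$, we may take $\beta=1$. This leaves $\gamma$, $\Sigma$, $T$ and $D_0$ unchanged.

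*Translation.* Fix any saddle point. Shift it to the origin, replace $f$ by $f(x^*+\cdot)-f(x^*)-\langle A^T\lambda^*,\cdot\rangle$, and treat $g$ likewise. This preserves (1.2) and (1.3), and changes $\mathcal L$ by the constant $\theta^*$. Afterwards
$$b=0,\qquad f,g,\Phi\ge0,\qquad f(0)=g(0)=\Phi(0)=0.$$
Let $\psi$ be the convex conjugate of $\Phi-\frac\gamma2\|\cdot\|^2$. The latter function has its minimum value $0$ at the origin, so $\psi\ge0$ and $\psi(0)=0$.

*Choice of $\gamma$.* Property (1.3) persists when $\gamma$ is decreased. In the second and third branches of (1.4) we may thus take $\gamma=\gamma_1$ and $\gamma=1/\alpha$, respectively. Since (1.4) is strict, $\gamma=1$ may be replaced by a slightly smaller positive value. Three cases remain:
$$\text{(I) }\ 0\le\gamma<1;\qquad \text{(II) }\ 1<\gamma\le\gamma_1;\qquad \text{(III) }\ \alpha>0,\ \gamma=1/\alpha.$$

We use the constants
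$$a=\frac{1-\alpha}2,\qquad h=\frac{1+\alpha}2,\qquad \kappa=1+a\gamma,\qquad c=2(1-\hat\tau).$$
Thus $a+h=1$ and $h-a=\alpha$. In Cases I and II we have $c=(\gamma+a)/\kappa$, so that
$$1-c=\frac{h(1-\gamma)}\kappa,\qquad 1-ch=\frac{1-ah-\alpha\gamma}{\kappa}.\tag{2.1}$$
In Case III, $c=1/h$. Condition (1.4) says that
$$S:=D_0+\tfrac12\Sigma+\tfrac c2B^TB\succ0 .$$

**Lemma 2.1.** *In all cases $0<c\le1/h$. In Case II, $\alpha\gamma<1$ and*
$$a(1+a)(1-\alpha\gamma)\ge h^2\,\frac{\gamma-1}{\gamma+1}.\tag{2.2}$$

*Proof.* Case III is immediate. If $\alpha\le0$, then $a\ge h$ and $1-\alpha\gamma\ge1$, and the claims follow with (2.1). If $\alpha>0$, direct computation gives
$$1-\alpha\gamma_1=\frac{2ah}{1+a}>ah,\qquad \frac{\gamma_1-1}{\gamma_1+1}=\frac{2a^2}{h}.$$
Hence $\alpha\gamma<1$ and $ch<1$ for $\gamma\le\gamma_1$. Moreover, (2.2) is an equality at $\gamma_1$. Its left side decreases in $\gamma$ and its right side increases. □

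The matrix $H$ of [2] is given by
$$\|v\|_H^2=\tfrac1{2h}\|\lambda+By\|^2-2\langle\lambda,By\rangle+\|y\|_{D_0}^2 .$$
We also set $W=D_0+\Sigma+\frac1{2h}B^TB$ and
$$U(v)=\tfrac12\|v\|_H^2+\tfrac12\|y\|_\Sigma^2=\tfrac1{4h}\|\lambda\|^2-\tfrac{\alpha}{2h}\langle\lambda,By\rangle+\tfrac12\|y\|_W^2.\tag{2.3}$$
By Lemma 2.1,
$$W\succeq S+\tfrac{1-ch}{2h}B^TB\succ0.\tag{2.4}$$
The form $U$ itself may be indefinite.

## 3 Prediction-correction interpretation

Define
$$\chi^k=Ax^{k+1},\qquad \rho^k=\chi^k+By^k,\qquad p^k=\lambda^k-\rho^k,\qquad s^k=\chi^k-\gamma p^k,$$
$$d^k=y^{k+1}-y^k,\qquad q^{k+1}=B^T\lambda^{k+1}-D_0d^k,\qquad z^k=\lambda^k+By^k.$$
Here $p^k$ is the predicted multiplier, denoted by $\tilde\lambda^k$ in [2]. The two multiplier updates combine into the correction
$$\lambda^{k+1}=\lambda^k-2h\rho^k-Bd^k,\qquad\text{that is,}\qquad z^{k+1}=z^k-2h\rho^k.\tag{3.1}$$

**Lemma 3.1.** *For $k\ge0$,*
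$$\chi^k\in\partial\Phi(p^k),\qquad p^k\in\partial\psi(s^k),\qquad q^{k+1}\in\partial g(y^{k+1}).$$

*Proof.* The optimality conditions of the subproblems are $A^Tp^k\in\partial f(x^{k+1})$ and $q^{k+1}\in\partial g(y^{k+1})$. By the first, $x^{k+1}$ attains the supremum defining $\Phi(p^k)$, so $\chi^k\in\partial\Phi(p^k)$. Then $s^k$ is a subgradient of $\Phi-\frac\gamma2\|\cdot\|^2$ at $p^k$, which means $p^k\in\partial\psi(s^k)$. □

The next identity is the one underlying [2, Lemmas 3.1 and 4.1].

**Lemma 3.2.** *For $k\ge0$,*
$$\langle p^k,\chi^k\rangle+\langle q^{k+1},y^{k+1}\rangle=\tfrac12\|v^k\|_H^2-\tfrac12\|v^{k+1}\|_H^2-a\|\rho^k\|^2-\tfrac12\|d^k\|_{D_0}^2.\tag{3.2}$$
*The same identity holds for the difference of two trajectories.*

*Proof.* By the definitions and (3.1),
$$\begin{aligned}
\langle p^k,\chi^k\rangle&=\langle z^k,\rho^k\rangle-\|\rho^k\|^2-\langle\lambda^k,By^k\rangle
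=\frac{\|z^k\|^2-\|z^{k+1}\|^2}{4h}-a\|\rho^k\|^2-\langle\lambda^k,By^k\rangle,\\
\langle q^{k+1},y^{k+1}\rangle&=\langle\lambda^{k+1},By^{k+1}\rangle-\tfrac12\big(\|y^{k+1}\|_{D_0}^2-\|y^k\|_{D_0}^2+\|d^k\|_{D_0}^2\big).
\end{aligned}$$
Add these equations. Only linear relations were used, so the identity also applies to differences. □

For $\gamma\ne1$ we introduce an exponential average of the predicted multipliers,
$$\pi^0=\frac{z^0}{1-\gamma},\qquad \pi^{k+1}=a\pi^k+hp^k,$$
and the associated sequences
$$e^k=p^k-\pi^k,\qquad n^k=\lambda^k-\pi^k=\rho^k+e^k,\qquad \sigma^k=(1-\gamma)\pi^k-z^k.$$

**Lemma 3.3.** *We have $\sigma^0=0$ and*
$$\sigma^{k+1}=a\sigma^k+hs^k,\tag{3.3}$$
$$n^{k+1}-n^k=-2h\rho^k-Bd^k-he^k,\tag{3.4}$$
$$\|p^k\|^2=\tfrac{1+a}{2h}\big(\|\pi^{k+1}\|^2-\|\pi^k\|^2\big)+\tfrac{(1+a)^2}4\|e^k\|^2+\tfrac14\|\pi^k+\pi^{k+1}\|^2.\tag{3.5}$$

*Proof.* Since $p^k-\chi^k=z^k-2\rho^k$, relation (3.1) can be written as $z^{k+1}=az^k+h(p^k-\chi^k)$. This gives (3.3). Next, $\pi^{k+1}=\pi^k+he^k$, which with (3.1) gives (3.4). For (3.5), substitute $p^k=\pi^k+e^k$ and $\pi^{k+1}=\pi^k+he^k$ and expand. □

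## 4 Global convergence

We derive three estimates and then combine them case by case. The first concerns the distance to a solution.

**Lemma 4.1.** *For $k\ge0$,*
$$U(v^k)-U(v^{k+1})\ge\gamma\|p^k\|^2+a\|\rho^k\|^2+\tfrac12\|d^k\|_S^2-\tfrac c4\|Bd^k\|^2.\tag{4.1}$$
*The same inequality holds for the difference of two trajectories.*

*Proof.* By Lemma 3.1 and (1.3), the left side of (3.2) is at least $\gamma\|p^k\|^2+\|y^{k+1}\|_\Sigma^2$ in either situation. Hence
$$U(v^k)-U(v^{k+1})\ge\gamma\|p^k\|^2+a\|\rho^k\|^2+\tfrac12\|d^k\|_{D_0}^2+\tfrac12\big(\|y^k\|_\Sigma^2+\|y^{k+1}\|_\Sigma^2\big).$$
The last term is at least $\frac14\|d^k\|_\Sigma^2$. □

The second estimate compares consecutive $y$-subproblems, as in [2, 4, 5]. Put $R=\frac12(cB^TB+\Sigma)\succeq0$, so that $D_0=S-R$, and let $K^k=\frac12\|d^{k-1}\|_{S+R}^2$.

**Lemma 4.2.** *For $k\ge1$,*
$$2h\langle\rho^k,Bd^k\rangle+\|Bd^k\|^2+\langle D_0(d^k-d^{k-1}),d^k\rangle+\|d^k\|_\Sigma^2\le0,\tag{4.2}$$
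*and consequently*
$$K^k-K^{k+1}\ge2h\langle\rho^k,Bd^k\rangle+(1-c)\|Bd^k\|^2.\tag{4.3}$$

*Proof.* By (3.1), inequality (4.2) is a restatement of $\langle q^{k+1}-q^k,d^k\rangle\ge\|d^k\|_\Sigma^2$. The Cauchy–Schwarz inequality for $S$ and for $R$ gives $\langle D_0d^{k-1},d^k\rangle\le K^k+K^{k+1}$. Therefore
$$\langle D_0(d^k-d^{k-1}),d^k\rangle\ge K^{k+1}-K^k-2\|d^k\|_R^2 .$$
Insert this in (4.2). □

The third estimate is the main new ingredient. For $k\ge1$ let
$$\Lambda^k=\psi(\sigma^k)+g(y^k)+\tfrac12\|\lambda^k\|^2+\tfrac{\gamma-1}2\|\pi^k\|^2 .$$

**Lemma 4.3.** *For $k\ge1$, the number $\Lambda^k$ is finite and*
$$\Lambda^k-\Lambda^{k+1}\ge\|d^k\|_S^2+2ah\|\rho^k\|^2+\tfrac{1-c}2\|Bd^k\|^2+\tfrac{(\gamma-1)h(1+a)}2\|e^k\|^2.\tag{4.4}$$

*Proof.* By (3.3) and convexity,
$$\psi(\sigma^{k+1})\le a\psi(\sigma^k)+h\psi(s^k).\tag{4.5}$$
Since $\psi(\sigma^0)=0$, all these values are finite. Using $p^k\in\partial\psi(s^k)$, we obtain
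$$\psi(\sigma^{k+1})-\psi(\sigma^k)\le h\langle p^k,s^k-\sigma^k\rangle=\langle p^k,\sigma^{k+1}-\sigma^k\rangle=(1-\gamma)h\langle p^k,e^k\rangle+2h\langle p^k,\rho^k\rangle.$$
Similarly, $q^{k+1}\in\partial g(y^{k+1})$ and (1.3) give
$$g(y^{k+1})-g(y^k)\le\langle\lambda^{k+1},Bd^k\rangle-\|d^k\|_S^2+\tfrac c2\|Bd^k\|^2.\tag{4.6}$$
The relations $\pi^{k+1}=\pi^k+he^k$ and (3.1) yield the identities
$$\begin{aligned}
h\langle p^k,e^k\rangle&=\tfrac12\big(\|\pi^{k+1}\|^2-\|\pi^k\|^2\big)+\tfrac{h(1+a)}2\|e^k\|^2,\\
2h\langle p^k,\rho^k\rangle+\langle\lambda^{k+1},Bd^k\rangle&=\tfrac12\big(\|\lambda^k\|^2-\|\lambda^{k+1}\|^2\big)-2ah\|\rho^k\|^2-\tfrac12\|Bd^k\|^2.
\end{aligned}$$
Adding the two inequalities and substituting these identities proves (4.4). □

For $\gamma>0$, define
$$G(\sigma,y)=\psi(\sigma)+g(y)+\tfrac1{2\gamma}\|\sigma+By\|^2\ge0.$$
Since $\sigma^k+By^k=-\lambda^k-(\gamma-1)\pi^k$, expanding the squares gives
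$$\Lambda^k=G(\sigma^k,y^k)+\tfrac{\gamma-1}{2\gamma}\|n^k\|^2.\tag{4.7}$$

The next three lemmas establish, in each of the three cases, the property
$$\sum_k\|d^k\|^2<\infty\quad\text{and}\quad\sup_k\|\lambda^k\|<\infty.\tag{4.8}$$

**Lemma 4.4.** *In Case I, put $M=\frac{\gamma(1+a)}{2h(1-\gamma)}$, $\nu=1+2hM=\frac\kappa{1-\gamma}$ and*
$$E^k=U(v^k)+M(1-\gamma)\|\pi^k\|^2+\tfrac a{2h}K^k+M\Lambda^k .$$
*Then, for $k\ge1$,*
$$E^k-E^{k+1}\ge\big(\tfrac12+M\big)\|d^k\|_S^2+a\nu\Big\|\rho^k+\frac{Bd^k}{2\nu}\Big\|^2,\tag{4.9}$$
*and (4.8) holds.*

*Proof.* Insert (3.5) in (4.1) and discard the last square of (3.5). Add $\frac a{2h}$ times (4.3) and $M$ times (4.4). The terms in $\|e^k\|^2$ cancel. The coefficients of $\|\rho^k\|^2$ and $\langle\rho^k,Bd^k\rangle$ are $a\nu$ and $a$. By (2.1), the coefficient of $\|Bd^k\|^2$ is
$$\Big(\frac a{2h}+\frac M2\Big)(1-c)-\frac c4=\frac{2a(1-\gamma)+\gamma(1+a)-(\gamma+a)}{4\kappa}=\frac a{4\nu}.$$
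This proves (4.9).

Since $\psi,g\ge0$, relations (2.3) and (2.4) give
$$E^k\ge U(v^k)+\tfrac M2\|\lambda^k\|^2\ge\tfrac1{4h}\Big(\nu\|\lambda^k\|^2-2\alpha\langle\lambda^k,By^k\rangle+(1-ch)\|By^k\|^2\Big).$$
The form in parentheses is positive definite in $(\lambda^k,By^k)$, because
$$\nu(1-ch)-\alpha^2=\frac{3ah(1-\gamma)+a(1+a)\gamma}{1-\gamma}>0 .$$
Hence $E^k\ge\varepsilon\|\lambda^k\|^2$ for some $\varepsilon>0$. Summing (4.9) proves (4.8). □

**Lemma 4.5.** *In Case II, put $\omega=h\frac{\gamma-1}{\gamma+1}$ and $E^k=\Lambda^k-\omega\|n^k\|^2$. Then, for $k\ge1$,*
$$E^k-E^{k+1}\ge\|d^k\|_S^2,\qquad E^k\ge G(\sigma^k,y^k),$$
*and (4.8) holds.*

*Proof.* By (4.4) and (2.1), $E^k-E^{k+1}\ge\|d^k\|_S^2+Q$, where
$$Q=2ah\|\rho^k\|^2+\tfrac{(\gamma-1)h(1+a)}2\|e^k\|^2-\tfrac{h(\gamma-1)}{2\kappa}\|Bd^k\|^2+\omega\big(\|n^{k+1}\|^2-\|n^k\|^2\big).$$
Set $X=\rho^k-\frac{\gamma-1}2e^k$ and $Y=n^k+n^{k+1}$. From $n^k=\rho^k+e^k$ and (3.4),
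$$Bd^k=2aX+\kappa e^k-Y,\qquad \|n^{k+1}\|^2-\|n^k\|^2=\|Y\|^2-\langle Y,2X+(\gamma+1)e^k\rangle.$$
On substitution, all terms containing $e^k$ cancel, and
$$\kappa Q=2ah(1+a)\|X\|^2-2h\omega\langle X,Y\rangle+\tfrac12\omega(1-\alpha\gamma)\|Y\|^2 .$$
This form is nonnegative when $a(1+a)(1-\alpha\gamma)\ge h\omega$, which is (2.2).

Next, (4.7) gives
$$E^k=G(\sigma^k,y^k)+\frac{(\gamma-1)(1-\alpha\gamma)}{2\gamma(\gamma+1)}\|n^k\|^2,$$
and the last coefficient is positive. Hence $\sum_k\|d^k\|^2<\infty$, and both $n^k$ and $\sigma^k+By^k$ are bounded. So is $\gamma\lambda^k=(\gamma-1)n^k-(\sigma^k+By^k)$. □

In the last case no averaging is needed.

**Lemma 4.6.** *In Case III, put $E^k=G(s^k,y^k)$. Then $E^k-E^{k+1}\ge\|d^k\|_S^2$ for $k\ge1$, and (4.8) holds.*

*Proof.* Let $\xi^k=s^k+By^k=\rho^k-p^k/\alpha$. From $\lambda^k=p^k+\rho^k$ and (3.1),
$$p^k=\frac{\alpha(\lambda^k-\xi^k)}{2h},\qquad \rho^k=\frac{\lambda^k+\alpha\xi^k}{2h},\qquad \lambda^{k+1}=-\alpha\xi^k-Bd^k.\tag{4.10}$$
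Write $\Delta=\xi^{k+1}-\xi^k$. Convexity gives $\psi(s^{k+1})-\psi(s^k)\le\langle p^{k+1},\Delta-Bd^k\rangle$. Add (4.6) with $c=1/h$ and use (4.10):
$$\begin{aligned}
\psi(s^{k+1})+g(y^{k+1})-\psi(s^k)-g(y^k)+\|d^k\|_S^2
&\le\langle p^{k+1},\Delta\rangle+\big\langle\rho^{k+1}+\tfrac1{2h}Bd^k,\,Bd^k\big\rangle\\
&=-\tfrac\alpha{2h}\langle\xi^{k+1}+\alpha\xi^k,\Delta\rangle\\
&=\tfrac\alpha2\big(\|\xi^k\|^2-\|\xi^{k+1}\|^2\big)-\tfrac{a\alpha}{2h}\|\Delta\|^2 .
\end{aligned}$$
This is the asserted descent. Since $E^k\ge\frac\alpha2\|\xi^k\|^2$, the sequence $\xi^k$ is bounded and $\sum_k\|d^k\|^2<\infty$. The last relation in (4.10) then bounds $\lambda^k$. □

**Theorem 4.1.** *Suppose that Assumption A and (1.4) hold. Then, from every starting point, the sequence $\{v^k\}$ generated by (1.2) converges to a point of $\mathcal V^*$, and $Ax^k+By^k-b\to0$.*

*Proof.* By (4.1) and (4.8), $U(v^k)$ is bounded above. Since $\lambda^k$ is bounded and $W\succ0$, formula (2.3) shows that $y^k$ is bounded. Thus $U(v^k)$ is also bounded below. Returning to (4.1), we see that $U(v^k)$ converges and
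$$\sum_k\big(\gamma\|p^k\|^2+\|\rho^k\|^2+\|d^k\|^2\big)<\infty.\tag{4.11}$$
In particular $Ax^{k+1}+By^{k+1}=\rho^k+Bd^k\to0$. The saddle point placed at the origin was arbitrary, so $U(v^k-v^*)$ converges for every $v^*\in\mathcal V^*$.

Let $\bar v=(\bar y,\bar\lambda)$ be a cluster point. Along the corresponding subsequence,
$$q^k\to B^T\bar\lambda,\qquad p^k\to\bar\lambda,\qquad \chi^k\to-B\bar y.$$
Hence $B^T\bar\lambda\in\partial g(\bar y)$. Let $\bar x$ solve the $x$-subproblem at $\bar v$, and put $\bar\rho=A\bar x+B\bar y$. Then $A^T(\bar\lambda-\bar\rho)\in\partial f(\bar x)$, and monotonicity gives
$$\langle p^k-\bar\lambda+\bar\rho,\ \chi^k-A\bar x\rangle\ge0.$$
In the limit, $-\|\bar\rho\|^2\ge0$. Therefore $\bar v\in\mathcal V^*$.

It follows that $U(v^k-\bar v)$ converges, and its limit is $0$. Any other cluster point $v'$ lies in $\mathcal V^*$ and satisfies $U(v'-\bar v)=0$. The number $\langle\lambda'-\bar\lambda,B(y'-\bar y)\rangle$ is nonnegative by monotonicity of $\partial g$ and nonpositive by monotonicity of $\partial f$. The cross term in (2.3) therefore vanishes at $v'-\bar v$, and $W\succ0$ gives $v'=\bar v$. □

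## 5 Convergence rate

Both terms on the left of (3.2) are nonnegative. Summing (3.2) and using (4.11) and the boundedness of $v^k$, we get
$$\sum_k\big(\langle p^k,\chi^k\rangle+\langle q^{k+1},y^{k+1}\rangle\big)<\infty.\tag{5.1}$$

We first extend the ergodic rate of [2] to the region (1.4). The gap below equals the variational inequality gap used there.

**Theorem 5.1.** *Suppose that Assumption A and (1.4) hold, and put*
$$u_t=\frac1t\sum_{k=0}^{t-1}u^{k+1},\qquad \lambda_t=\frac1t\sum_{k=0}^{t-1}\big(\lambda^k-\beta(Ax^{k+1}+By^k-b)\big).$$
*There is a constant $C_0$, depending on the problem, the parameters and the starting point, such that*
$$\mathcal L(u_t,\lambda)-\mathcal L(u,\lambda_t)\le\frac{C_0(1+\|y\|+\|\lambda\|)}t$$
*for all $t\ge1$, $u=(x,y)\in\mathcal X\times\mathcal Y$ and $\lambda\in\mathbb R^m$.*

*Proof.* The subgradient inequalities for $f$ and $g$ give
$$\mathcal L(u^{k+1},\lambda)-\mathcal L(u,p^k)\le\langle p^k,\chi^k\rangle+\langle q^{k+1},y^{k+1}\rangle-\langle q^{k+1}-B^Tp^k,y\rangle-\langle\rho^k+Bd^k,\lambda\rangle.$$
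By (3.1), the vectors $q^{k+1}-B^Tp^k$ and $\rho^k+Bd^k$ are fixed linear functions of $v^{k+1}-v^k$. Their partial sums are therefore bounded. Sum over $k$, use (5.1), and apply Jensen's inequality. □

We now turn to the last iterate and assume $\gamma>0$. Define the reduced objective
$$J(y)=g(y)+\inf\{f(x)\mid Ax+By=b\}\ \ge\theta^*.$$
For LASSO this is the original unconstrained objective.

**Lemma 5.1.** *Let $\gamma>0$. In the normalized setting, $0\le J(y)\le G(\sigma,y)$ for all $\sigma$ and $y$. In Case I the sequence $\Lambda^k$ is absolutely summable and $e^k$ is square summable. In Cases II and III the sequence $E^k$ is summable.*

*Proof.* The nonnegative convex function $\chi\mapsto\inf\{f(x)\mid Ax=\chi\}$ has conjugate $\Phi$. Its closure $\Phi^*$ is finite everywhere, since $\Phi$ is strongly convex, so the function equals $\Phi^*$. By the definition of $\psi$,
$$\Phi^*(-By)\le\psi(\sigma)+\tfrac1{2\gamma}\|\sigma+By\|^2.$$
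This proves the first claim.

By Lemma 3.1, $\psi(s^k)\le\langle p^k,s^k\rangle\le\langle p^k,\chi^k\rangle$ and $g(y^{k+1})\le\langle q^{k+1},y^{k+1}\rangle$. Both sequences are summable by (5.1), and then so is $\psi(\sigma^k)$ by (4.5). By (4.11), $p^k$ and $\rho^k$ are square summable. Hence so are $\lambda^k$, $\pi^k$, $e^k$, $n^k$ and, in Case III, $\xi^k$. □

In Case I the sequence $\Lambda^k$ need not decrease. The next lemma controls its increases.

**Lemma 5.2.** *If $0<\gamma<1$, then $\eta^k=(\rho^k,d^k,e^k)$ satisfies $\sum_kk\|\eta^k\|^2<\infty$.*

*Proof.* Suppose not. Then $m_N=\sum_{k\ge1}\min\{k,N\}\|\eta^k\|^2$ is finite for each $N$ and tends to infinity.

*Step 1: a stationary limit.* For any absolutely summable sequence $(F^k)$, summation by parts gives
$$\Big|\sum_{k\ge1}\min\{k,N\}(F^k-F^{k+1})\Big|\le\sum_{k\ge1}|F^k|.\tag{5.2}$$
By a diagonal argument, the matrices
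$$m_N^{-1}\sum_{k\ge1}\min\{k,N\}\,\eta^{k+i}(\eta^{k+j})^T$$
converge along a subsequence of $N$ for all $i,j\ge0$. By (5.2), the limits depend only on $i-j$. They form a positive semidefinite kernel. They are therefore the second moments of a stationary centered Gaussian sequence $\eta_i=(\rho_i,d_i,e_i)$ with $\mathbb E\|\eta_0\|^2=1$.

Estimate (5.2) also gives a transfer rule. If $Q$ is a quadratic form and $Q(\eta^k,\dots,\eta^{k+l})\le F^k-F^{k+1}$ for all $k\ge1$, with $(F^k)$ absolutely summable, then $\mathbb E\,Q(\eta_0,\dots,\eta_l)\le0$. In particular, linear identities such as (3.4) hold for $(\eta_i)$.

By the mean ergodic theorem, $\eta_i=\eta^\circ+\eta_i'$, where $\eta^\circ$ is the mean-square limit of the averages of $(\eta_i)$. The two parts are uncorrelated, and the averages of $(\eta_i')$ tend to zero.

*Step 2: the distance estimate.* Apply (4.1) and (3.5) to the difference between the trajectory and its shift by $l$. The telescoping terms are quadratic forms in finitely many consecutive $\eta^k$, so they are absolutely summable. Also
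$$p^{k+l}-p^k=e^{k+l}-e^k+h\sum_{i<l}e^{k+i}.$$
With $P_l=e_l-e_0+h\sum_{i<l}e_i$, the transfer rule gives
$$\mathbb E\Big[\gamma\|P_l\|^2+a\|\rho_l-\rho_0\|^2+\tfrac12\|d_l-d_0\|_S^2-\tfrac c4\|B(d_l-d_0)\|^2\Big]\le0,$$
$$\mathbb E\|P_l\|^2\ge\tfrac{(1+a)^2}4\,\mathbb E\|e_l-e_0\|^2.$$
Since $\gamma>0$, the first inequality bounds $\mathbb E\|P_l\|^2$ uniformly in $l$. Hence $e^\circ=0$. Combining the two inequalities and taking the Cesàro limit in $l$, we obtain
$$\mathbb E\Big[\tfrac{\gamma(1+a)^2}4\|e_0'\|^2+a\|\rho_0'\|^2+\tfrac12\|d_0'\|_S^2-\tfrac c4\|Bd_0'\|^2\Big]\le0.\tag{5.3}$$

*Step 3: the other two estimates.* Averaging (3.4) gives $2h\rho^\circ+Bd^\circ=0$. The part $\eta^\circ$ thus contributes $\mathbb E\|d^\circ\|_\Sigma^2\ge0$ to the transferred form of (4.2). Dropping this contribution and arguing as in Lemma 4.2, with stationarity, gives
$$\mathbb E\big[2h\langle\rho_0',Bd_0'\rangle+(1-c)\|Bd_0'\|^2\big]\le0.\tag{5.4}$$
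Inequality (4.4) transfers by Lemma 5.1. Since $e^\circ=0$ and $c<1$, it yields
$$\mathbb E\Big[\|d_0'\|_S^2+2ah\|\rho_0'\|^2+\tfrac{1-c}2\|Bd_0'\|^2-\tfrac{(1-\gamma)h(1+a)}2\|e_0'\|^2+\|d^\circ\|_S^2\Big]\le0.\tag{5.5}$$

Add (5.3), (5.4) and (5.5) with the weights $1$, $\frac a{2h}$ and $M>0$. The computation in Lemma 4.4 gives
$$\mathbb E\Big[\big(\tfrac12+M\big)\|d_0'\|_S^2+a\nu\big\|\rho_0'+\tfrac1{2\nu}Bd_0'\big\|^2+M\|d^\circ\|_S^2\Big]\le0.$$
Hence $d_0'$, $\rho_0'$ and $d^\circ$ vanish, and so does $\rho^\circ=-Bd^\circ/(2h)$. Now (3.4) reduces to $e_1=ae_0$, and stationarity forces $e_0=0$. This contradicts $\mathbb E\|\eta_0\|^2=1$. □

**Theorem 5.2.** *Suppose that Assumption A and (1.4) hold with $\gamma>0$. Then*
$$0\le J(y^t)-\theta^*=o(1/t).$$

*Proof.* In the normalized setting $\theta^*=0$. In Cases II and III, the sequence $E^t$ is nonincreasing and summable, and $J(y^t)\le E^t$. This gives the claim.

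In Case I, (4.4) implies $\Lambda^{k+1}\le\Lambda^k+\|e^k\|^2$. By (4.7) and Lemma 5.1,
$$J(y^t)\le\Lambda^t+\tfrac{1-\gamma}{2\gamma}\|n^t\|^2\le\min_{t/2\le j\le t}|\Lambda^j|+\sum_{k\ge t/2}\|e^k\|^2+\tfrac{1-\gamma}{2\gamma}\|\rho^t+e^t\|^2.$$
The first term is $o(1/t)$ by Lemma 5.1. The other two are $o(1/t)$ by Lemma 5.2. □

For Douglas–Rachford splitting with one smooth function, last-iterate objective rates are known under step size restrictions [1, 8]. Theorem 5.2 allows every $\beta>0$ and indefinite $D_0$, but it gives no explicit constant.

## 6 Sharpness and examples

### 6.1 Necessity of the condition

Fix $\alpha,\beta,\gamma,B,T$ and $\Sigma$. We call (1.2) *universally convergent* if $\{v^k\}$ converges from every starting point, for every problem with this matrix $B$ that satisfies Assumption A. Part (i) below extends the alternating examples of [4, 5].

**Lemma 6.1.** *Suppose that (1.2) is universally convergent. Then:*

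*(i) $T+\frac12\Sigma\succ\tau_*(\alpha,\gamma)\beta B^TB$.*

*(ii) If $\Sigma=0$, then $T\succ\frac\alpha{1+\alpha}\beta B^TB$.*

*Proof.* Scale so that $\beta=1$. In both parts take $b=0$, and let $\mathcal X$ and $\mathcal Y$ be the whole spaces.

(i) Let $A=\sqrt\gamma\,I$, $\theta_1=\frac12\|\cdot\|^2$ and $\theta_2=\frac12\|\cdot\|_\Sigma^2$. Assumption A holds, and the iteration is the linear map determined by $\chi^k=\gamma p^k$, $q^{k+1}=\Sigma y^{k+1}$ and (3.1). For real $\zeta\le-1$, put $\varphi=\frac{\zeta-1}{\zeta+\alpha}>0$ and
$$P(\zeta)=\Sigma+\big(1-\zeta^{-1}\big)D_0+\frac{1+\gamma\varphi}{\gamma+\varphi}B^TB.$$
If $P(\zeta)y=0$, substitution shows that
$$y^k=\zeta^ky,\qquad p^k=-\frac{1+\varphi}{\gamma+\varphi}By^k,\qquad \lambda^k=-\frac{1+\gamma\varphi}{\gamma+\varphi}By^k$$
is a trajectory. Now
$$P(-1)=2\big(T+\tfrac12\Sigma-\tau_*(\alpha,\gamma)B^TB\big),\qquad \lim_{\zeta\to-\infty}P(\zeta)=T+\Sigma\succ0.$$
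If (i) fails, the smallest eigenvalue of $P(\zeta)$ vanishes at some $\zeta\le-1$. A nonzero null vector then gives a nonconvergent trajectory.

(ii) Let $A=I$ and $\theta_1=\theta_2=0$. Then $\Phi$ is the indicator function of $\{0\}$, so Assumption A holds for every $\gamma$. The iteration is
$$Td^k=-\alpha B^T\lambda^k,\qquad\lambda^{k+1}=-\alpha\lambda^k-Bd^k.$$
If (ii) fails, then by continuity $T-\frac\alpha{\zeta+\alpha}B^TB$ has a null vector $d\neq0$ for some $\zeta\ge1$. The sequences $d^k=\zeta^kd$ and $\lambda^k=-\zeta^kBd/(\zeta+\alpha)$ satisfy the recursion, and $d^k\not\to0$. □

**Theorem 6.1.** *Let $\alpha\in(-1,1)$, $\beta>0$ and $T\succ0$.*

*(a) If $\gamma\le\gamma_1$, then (1.2) is universally convergent if and only if*
$$T+\frac12\Sigma\succ\frac{3+\alpha-2\alpha\gamma}{4+2(1-\alpha)\gamma}\,\beta B^TB.$$

*(b) If $\alpha>0$, $\gamma\ge1/\alpha$ and $\Sigma=0$, then it is universally convergent if and only if $T\succ\frac\alpha{1+\alpha}\beta B^TB$.*

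*(c) If $\alpha>0$, $\gamma_1<\gamma<1/\alpha$ and $\Sigma=0$, then $T\succ\frac\alpha{1+\alpha}\beta B^TB$ is necessary, and $T\succ\big(\frac\alpha{1+\alpha}+\frac1{18}\big)\beta B^TB$ is sufficient.*

*Proof.* Combine Theorem 4.1 with Lemma 6.1. For (c), note that
$$\tau_*(\alpha,\gamma_1)-\frac\alpha{1+\alpha}=\frac{\alpha(1-\alpha)}{2\big(2+\alpha(1-\alpha)\big)}\le\frac1{18}.\qquad\square$$

### 6.2 LASSO model

Write LASSO as in [2], with data matrix $C\ne0$, response $b_0$ and weight $\mu>0$:
$$\min\{\tfrac12\|x-b_0\|^2+\mu\|y\|_1\mid x-Cy=0\}.$$
Assumption A holds with $\gamma=\beta$ and $\Sigma=0$. For this model the threshold is sharp on each individual instance.

**Corollary 6.1.** *Let $T=\tau rI$ and $\beta\le\gamma_1$. If $\tau r>\tau_*(\alpha,\beta)\beta\|C\|^2$, then (1.2) converges from every starting point, and the LASSO objective error at $y^t$ is $o(1/t)$. If $\tau r<\tau_*(\alpha,\beta)\beta\|C\|^2$, then for every $b_0$ and $\mu$ some starting points give unbounded iterates.*

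*Proof.* The first claim follows from Theorems 4.1 and 5.2.

For the second, note that soft thresholding differs from the identity by a bounded map. The iteration is therefore a bounded perturbation of the linear map in the proof of Lemma 6.1(i), with $B=-C$ and $\Sigma=0$. Since $P(-1)$ has a negative eigenvalue, that map has an eigenvalue $\zeta<-1$. A corresponding left eigenvector $\ell$ satisfies
$$|\ell^Tv^{k+1}|\ge|\zeta|\,|\ell^Tv^k|-C_1,$$
where $C_1$ does not depend on the starting point. The iterates are unbounded once $|\ell^Tv^0|>C_1/(|\zeta|-1)$. □

For the parameters $\beta=1$ and $\alpha=\pm0.3$ used in [2], the lower bounds on $\tau$ are as follows.

| $\alpha$ | Gao and Ma [2] | Jiang, Wu and Cai [5] | Corollary 6.1 |
|---|---|---|---|
| $-0.3$ | $0.772$ | $0.675$ | $0.5$ |
| $0.3$ | $0.844$ | $0.825$ | $0.5$ |

### 6.3 Total variation denoising model

For $\min\{\mu\|x\|_1+\frac12\|y-b_0\|^2\mid x-Dy=0\}$, Assumption A holds with $\gamma=0$ and $\Sigma=I$. Theorems 4.1 and 5.1 apply whenever
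$$\tau r>\max\Big\{0,\ \frac{3+\alpha}4\beta\|D\|^2-\frac12\Big\}.$$
For $\alpha=0$ this agrees with [9].

## 7 Conclusions

Smoothness of the first block, in the sense of (1.3), lowers the proximal threshold of the symmetric ADMM below $(3+\alpha)/4$ for every $\alpha\in(-1,1)$. No change to the algorithm is needed. The ergodic $\mathcal O(1/t)$ rate is retained, and the reduced objective at the last iterate converges at the rate $o(1/t)$. By the equivalence noted in [2, Sect. 7], these results also apply to the linearized generalized ADMM with relaxation factor $1+\alpha$.

Our criterion is exact for all $\alpha\le0$, and for $\alpha>0$ when $\gamma\le\gamma_1$. For $\alpha>0$, the exact threshold remains undetermined in two cases: when $\gamma_1<\gamma<1/\alpha$, and when $\gamma\ge1/\alpha$ with $\Sigma\ne0$.
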